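\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mw}{\textsf{Multi-Wordle}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\pspace}{\mathrm{PSPACE}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\F}{\mathbb{F}}

\definecolor{wgray}{RGB}{120,124,126}
\definecolor{wgreen}{RGB}{106,170,100}
\definecolor{wyellow}{RGB}{201,180,88}
\newcommand{\tile}[2]{\colorbox{#1}{\makebox[0.8em]{\textcolor{white}{\textsf{#2}}}}\,}
\newcommand{\tg}[1]{\tile{wgreen}{#1}}
\newcommand{\ty}[1]{\tile{wyellow}{#1}}
\newcommand{\tx}[1]{\tile{wgray}{#1}}

\begin{document}
\title{Wordle on Many Boards is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Dordle, Quordle and Octordle, one sequence of guesses must solve several Wordle boards at once. Ordinary Wordle is NP-complete, and it is solvable in polynomial time over every fixed alphabet. We prove that the game becomes PSPACE-complete when the number of boards is part of the input. The dictionary $D$ is an explicit list, the secret words are distinct, and the boards start empty. Hardness holds over an alphabet of three letters, which is best possible, and it also holds for five-letter words over an unbounded alphabet. Under either restriction, the game remains hard when the secrets are uniformly random: for some constant $\delta>0$, it is PSPACE-hard to approximate the optimal expected number of wrong guesses within a factor $|D|^{\delta}$. On one board, a greedy rule achieves a factor $O(\log |D|)$.
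\end{abstract}

\section{Intro}

Lokshtanov and Subercaseaux~\cite{LS} proved that it is NP-hard to decide whether a game of \emph{Wordle} can be won, even with five-letter words. They also showed that the problem is in P over every fixed alphabet, so their hardness result does not reach the English one. They asked whether the game is in NP or is PSPACE-complete, and Rosenbaum~\cite{Ros} placed it in NP. For a random secret word, the greedy algorithm for decision trees comes within a logarithmic factor of the optimal expected number of guesses~\cite{CPRS,LLM}.

Many people play on several boards at once. \emph{Dordle} allows $7$ guesses for $2$ secret words, \emph{Quordle} allows $9$ for $4$, and \emph{Octordle} allows $13$ for $8$. We show that, once the number of boards may grow, the game is PSPACE-complete, a fixed alphabet does not help, and the expected number of wrong guesses is hard to approximate within a polynomial factor.

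The rules are as follows. A \emph{dictionary} $D\subseteq\Sigma^k$ of $n$ words is known to the player, called the \emph{guesser}. Each of $m\le n$ boards holds a secret word from $D$, and the secrets are distinct. In each turn the guesser names a word $p\in D$, which is \emph{marked} separately against every secret $w$. Positions where $p$ and $w$ agree are green. Then, for each letter, its remaining occurrences in $p$ become yellow from left to right, up to the number of its non-green occurrences in $w$. All other positions are gray. A guess is a \emph{hit} if it equals a secret that has not been guessed before, and a \emph{miss} otherwise. The guesser \emph{wins with $s$ spare guesses} if she hits all the secrets with at most $s$ misses, that is, within $m+s$ turns. Wordle and the three games above all have $s=5$. Figure~\ref{fig:game} shows a short game.

\begin{figure}[t]
\centering
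\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
 & $w_1=\textsf{SPACE}$ & $w_2=\textsf{PROOF}$\\
miss & \tx{R}\tx{O}\tx{U}\tx{N}\tx{D} & \ty{R}\ty{O}\tx{U}\tx{N}\tx{D}\\
hit & \ty{P}\tx{R}\tx{O}\tx{O}\tx{F} & \tg{P}\tg{R}\tg{O}\tg{O}\tg{F}\\
hit & \tg{S}\tg{P}\tg{A}\tg{C}\tg{E} &
\end{tabular}
\caption{A game on two boards, won with one spare guess. The hit on the second board also reveals a letter of the first secret.}
\label{fig:game}
\end{figure}

Our reductions use a feature that a single board lacks. A hit spends no spare guess, but it still gives information about the other boards. One hit can therefore lead to another, and we use such chains to evaluate circuits.

We know of no earlier complexity results for several boards. For Mastermind, deciding whether a position is consistent is NP-complete~\cite{SZ}, and Viglietta~\cite{Vig} asked whether optimal play from a given position is PSPACE-complete. Loff and Milovanov~\cite{LM} proved PSPACE-completeness for the decision tree depth of a function given by a circuit. Problems of playing against chance were linked to PSPACE by Papadimitriou~\cite{Pap}, and Condon, Feigenbaum, Lund and Shor~\cite{CFLS} used interactive proofs to show that some of them are PSPACE-hard to approximate. Our approximation result belongs to this line of work.

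\section{Complexity Results}

We begin with the version in which the guesser must win whatever the secrets are.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & \mw\\
{\small INPUT}: & A list $D\subseteq\Sigma^k$, and integers $1\le m\le |D|$ and $s\ge0$.\\
{\small OUTPUT}: & \textbf{Yes}, if some strategy wins with $s$ spare guesses\\
& for every choice of $m$ secrets, and \textbf{No} otherwise.
\end{tabular}}
\end{center}

In the \emph{random game}, the secrets are instead a uniformly random tuple of $m$ distinct words of $D$. We will prove the following theorems.

\begin{theorem}\label{thm:alphabet}
\mw\ is $\pspace$-complete, even when $|\Sigma|=3$.
\end{theorem}

\begin{theorem}\label{thm:length}
\mw\ is $\pspace$-complete, even when $k=5$.
\end{theorem}

\begin{theorem}\label{thm:random}
There is a constant $\varepsilon>0$ for which it is $\pspace$-hard, given $(D,m,s)$ with $s\ge1$, to distinguish the following two cases of the random game.
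\begin{description}
\item[Yes:] Some strategy wins with $s$ spare guesses with probability at least $1-n^{-\varepsilon}$, and makes at most $s$ misses in expectation.
\item[No:] Even with $n^{\varepsilon}s$ spare guesses, every strategy wins with probability at most $n^{-\varepsilon}$.
\end{description}
This holds when $|\Sigma|=3$, and it also holds when $k=5$.
\end{theorem}

The two restrictions cannot be combined, since together they leave only finitely many dictionaries. Three letters are necessary: over two letters the first guess identifies every secret, so the answer is Yes exactly when $s\ge1$ or $m=n$. The number of boards must also grow, unless $\np=\pspace$. Indeed, a strategy tree needs at most $n^m$ leaves, so Rosenbaum's argument puts \mw\ in $\np$ for each fixed $m$.

Membership in $\pspace$ is routine. There is no reason to repeat a guess, so the game tree has depth at most $n$. Each move has a description of polynomial length, and the tuples of secrets consistent with a history can be enumerated in polynomial space. A depth-first search thus decides \mw. It also computes the optimal winning probability and the optimal expected number of misses in the random game.

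Say that a guess \emph{separates} two words if it is marked differently against them. Our first lemma lets us prescribe what each guess reveals, using only three letters.

\begin{lemma}\label{lem:spell}
Let $(W_t)_{t\in T}$ be disjoint nonempty finite sets. For all $u,t\in T$, let $f_{u,t}$ be a function on $W_t$, given by its table, with $f_{t,t}$ the identity. In polynomial time we can spell the elements of $\bigcup_t W_t$ as distinct words of equal length over $\{0,1,2\}$ so that the following holds. A guess $p\in W_u$ has the same marking against $w\in W_t$ and $w'\in W_{t'}$ if and only if $t=t'$ and $f_{u,t}(w)=f_{u,t}(w')$.
\end{lemma}

\begin{proof}
Encode all function values as bit strings of a common length $\lambda\ge1$. A word has one \emph{segment} of $2\lambda$ positions for each ordered pair in $T\times T$. A segment is either blank, meaning filled with the letter $0$, or holds a bit string, with the two bits spelled $12$ and $21$. The word $w\in W_t$ holds $f_{u,t}(w)$ in segment $(u,t)$ for every $u$, holds the all-zero bit string in segment $(t,u)$ for every $u\ne t$, and is blank elsewhere.

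Fix $p\in W_u$. For $t\ne u$, segment $(t,t)$ fails to be green exactly when the secret lies in $W_t$. Hence the marking determines the set $W_t$ containing the secret $w$. Both $p$ and $w$ hold bit strings in segment $(u,t)$, so the green positions there determine $f_{u,t}(w)$.

The converse is trivial for $t=u$. For $t\ne u$, the only segments in which neither word is blank are $(u,t)$ and $(t,u)$, and all words of $W_t$ agree on the latter. Thus $t$ and $f_{u,t}(w)$ determine the green positions. All words of $W_t$ contain each letter equally often, so the yellow positions are determined as well.
\end{proof}

For Theorems~\ref{thm:alphabet} and~\ref{thm:length} we reduce from the truth of a quantified CNF formula
\[
\psi=Q_1z_1\cdots Q_rz_r\;\varphi,
\]
which is $\pspace$-complete~\cite{SM}. We may assume that $r\ge2$, that $Q_1=\exists$, that no clause contains complementary literals, and that every literal lies in at most two clauses. To obtain the last two conditions, replace each occurrence of a variable by a new innermost existential variable, and tie the copies to the original by a cycle of implications. Besides these \emph{real} clauses, we add a \emph{dummy} clause $T_i=(z_i\vee\neg z_i)$ for every $i$.

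The dictionary has three kinds of words.
\begin{itemize}
\item For $1\le i\le r$ and $y,x\in\{0,1\}$, there is a \emph{test} $g(i,y,x)$ of \emph{level} $i$. If $Q_i=\forall$, only the tests with $x=y$ exist. The test \emph{covers} the clauses satisfied by $z_i=x$.
\item For each clause $C$, real or dummy, there is a \emph{pair} $\{A_C,B_C\}$.
\item For $1\le i<r$, there is a \emph{lock} $P_i=\{w_i(y,e):y,e\in\{0,1\}\}$.
\end{itemize}
Pairs and locks are called \emph{groups}. The locks will force the tests to be played in order: a test of level $i$ reads a bit $y$ from $P_i$, and the test of level $i+1$ has to repeat that bit. We need the words to be spelled so that the following properties hold.
\begin{enumerate}
\item[(i)] A guess outside a group separates no two words of that group, with exactly three exceptions. A test separates $A_C$ from $B_C$ if it covers $C$. A test of level $i$ splits $P_i$ into two parts according to $y$. The test $g(i+1,y,x)$ splits $P_i$ into $\{w_i(y,1)\}$ and the rest.
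\item[(ii)] Every word of $P_i$ separates $w_i(y,0)$ from $w_i(y,1)$, for both values of $y$.
\item[(iii)] The marking of a test of level $i$ tells whether the secret lies in $P_i$. It also tells whether the secret is a test of level $i$, and if so which one. A test covering $C$ separates $A_C$ and $B_C$ from the words of every other pair.
\end{enumerate}

\begin{lemma}\label{lem:qbf}
Suppose that $D$ satisfies (i)--(iii), and let $m$ be the number of groups. Then $(D,m,r)$ is a Yes instance of \mw\ if and only if $\psi$ is true.
\end{lemma}

\begin{proof}
Suppose that $\psi$ is true, and let the secrets be arbitrary. The guesser plays one test $g(i,y,x)$ of each level, in order. For $i>1$, the previous test has told her which boards hold words of $P_{i-1}$, and the first index of each such word. She takes $y$ to be one of these indices. If there is none, or if $i=1$, she takes $y=0$. If $z_i$ is universal then $x=y$, and otherwise she chooses $x$ by a winning strategy for $\psi$. The $r$ tests then cover all clauses.

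By (i) and (iii), she has now identified every secret that is a test or lies in a pair. If a lock contains secrets, her choice of $y$ ensures that she has identified one of them. Guessing it is a hit, and by (ii) this identifies the others. She therefore finishes with at most $r$ misses.

Suppose now that $\psi$ is false. An adversary assigns one board to each group. On each board he maintains a nonempty set of candidates, initially the whole group, and he answers consistently with all of them. He shrinks these sets only in the following situations, which suffices by (i).
\begin{enumerate}
\item The guess lies in a group with at least two candidates. He keeps a single candidate, different from the guess.
\item The guess is a test of level $i$ or $i+1$, and $P_i$ still has four candidates. He keeps $w_i(y,0)$ and $w_i(y,1)$, with $y$ chosen as follows. If the test is $g(i+1,y',x)$, then $y=1-y'$. If the tests so far have levels $1,\dots,i$ in this order and $z_{i+1}$ is universal, then $y$ is the value that a falsifying strategy for $\psi$ gives to $z_{i+1}$. Otherwise $y=0$.
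\item The guess is a test that separates the last two candidates of a group. He keeps either one.
\end{enumerate}
A guess is thus a hit only if it was already the sole candidate on its board.

Assume that the guesser wins with $r$ spare guesses. For each $i$, consider her first guess that is a test of level $i$ or a word of the pair of $T_i$. It exists because she solves that board, and it is a miss. These $r$ misses are distinct, so she makes no others. In particular, she plays at most one test of each level, and situation~1 never arises for a lock or a real clause.

Each lock $P_i$ must therefore be reduced to one candidate by situation~2 followed by situation~3. The latter requires a test $g(i+1,y,x)$ with the adversary's value of $y$, so the former was caused by a test of level $i$. Hence all levels are played in order, and the universal variables follow the falsifying strategy. Some real clause is then left uncovered. Its pair keeps two candidates forever, a contradiction.
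\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alphabet}]
Apply Lemma~\ref{lem:spell} with one set $W_t$ for each group and one singleton set for each test. For $u\ne t$, let $f_{u,t}$ induce the partition required by (i), and let it be constant when (i) lists no exception. Then (i) holds by construction, and (ii) holds because $f_{t,t}$ is the identity. Property (iii) holds because every marking reveals the set containing the secret. Lemma~\ref{lem:qbf} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
We use a letter for each clause, and further letters $\alpha_i$, $\beta_{i,y}$ and $\gamma_{i,e}$. Each dot below stands for a new letter that occurs nowhere else. Put
\begin{align*}
A_C&=(\cdot,\ \cdot,\ C,\ C,\ C), & B_C&=(C,\ \cdot,\ \cdot,\ \cdot,\ \cdot),\\
w_i(0,0)&=(\alpha_i,\ \cdot,\ \cdot,\ \cdot,\ \gamma_{i,0}), & w_i(0,1)&=(\alpha_i,\ \beta_{i,0},\ \cdot,\ \cdot,\ \gamma_{i,1}),\\
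w_i(1,0)&=(\cdot,\ \cdot,\ \alpha_i,\ \cdot,\ \gamma_{i,0}), & w_i(1,1)&=(\cdot,\ \beta_{i,1},\ \alpha_i,\ \cdot,\ \gamma_{i,1}),
\end{align*}
and
\[
g(i,y,x)=(\alpha_i,\ \beta_{i-1,y},\ T_i,\ C,\ C'),
\]
where $C$ and $C'$ are the real clauses satisfied by $z_i=x$, in a fixed order. If there are fewer than two, fill the gaps with new letters that depend only on $i$, $x$ and the position.

Different groups share no letters, and a test shares at most one letter with any group. The letter $C$ of a test is green against $A_C$ and yellow against $B_C$. The letter $\alpha_i$ is green against $w_i(0,e)$ and yellow against $w_i(1,e)$. Within $P_i$, the letter $\beta_{i,y}$ occurs only in $w_i(y,1)$. This gives (i) and the last sentence of (iii), and the fifth position gives (ii).

Finally, consider a test of level $i$. Its first position is non-gray exactly when the secret lies in $P_i$ or is a test of level $i$. The third position distinguishes these two cases. In the second case, the second and fourth positions reveal $y$ and $x$. Thus (iii) holds, and Lemma~\ref{lem:qbf} applies.
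\end{proof}

These reductions leave no slack: they show only that one more spare guess is needed against carefully chosen secrets. For Theorem~\ref{thm:random} we pass through an intermediate game that models chains of hits.

A \emph{network} consists of a set $V$ of nodes, a set of \emph{rules} $(u,u'\to t)$, and a set of \emph{coins} $(v,t)$ with $v\ne t$. We allow $u=u'$, and we call $t$ the \emph{head} of the rule. Every node must be the head of some rule, and every coin $(v,t)$ must be accompanied by the rule $(t,t\to v)$. The \emph{size} of the network is the total number of nodes, rules and coins.

Each coin is \emph{on} with probability $1/2$, independently of the others. A set $X\subseteq V$ is \emph{closed} if it contains $t$ whenever it contains $u$ and $u'$ for a rule $(u,u'\to t)$, or contains $v$ for a coin $(v,t)$ that is on. A player \emph{buys} nodes one at a time. The \emph{active} nodes form the smallest closed set containing the nodes bought so far, and she sees the state of a coin $(v,t)$ once $v$ is active. Let $\val(j)$ be her best probability of activating all of $V$ with at most $j$ purchases. Without coins, this is a form of target set selection~\cite{Chen}.

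We will encode in a network the interactive proof for $\pspace$ of Shamir~\cite{Shamir}, in the version of Shen~\cite{Shen}. A \emph{transcript} is a sequence $(a_1,b_1,\dots,a_i,b_i)$ of elements of a field $\F_q$, where $a_j$ is the prover's message in round $j$ and $b_j$ is the reply. The second item below is known as round-by-round soundness~\cite{CCH}.

\begin{lemma}[\cite{Shamir,Shen}]\label{lem:ip}
For a quantified Boolean formula $\psi$, one can compute in polynomial time a number of rounds $R$ with $|\psi|\le R\le|\psi|^{O(1)}$, and at most $R$ constraints. Each constraint is a polynomial equation of constant size in at most three entries of an $R$-round transcript. For every prime $q>R$ the following holds.
\begin{enumerate}
\item If $\psi$ is true, the prover can choose each $a_i$ from the earlier entries so that all constraints hold, whatever the replies are.
\item If $\psi$ is false, some transcripts can be declared \emph{doomed} as follows. The empty transcript is doomed. Every doomed $R$-round transcript violates a constraint. If a shorter transcript is doomed, then for every next message all but at most $R$ replies keep it doomed.
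\end{enumerate}
\end{lemma}

\begin{proof}
We only have to put Shen's protocol into this format. The protocol maintains a claim about the value of a polynomial at a point, and the initial claim is true exactly when $\psi$ is. In each phase the prover sends a univariate polynomial of degree $O(|\psi|)$. The verifier checks it against the claim and replies with a field element, and the value of the polynomial there gives the next claim. If the old claim is false and the check passes, the polynomial differs from the correct one. The number of replies that make the new claim true is then at most the degree bound. The last claim is checked directly.

Send one coefficient per round, and ignore all replies in a phase except the last. The verifier performs a fixed sequence of additions, subtractions, multiplications and equality tests. Let the prover send all intermediate results in extra rounds at the end, so that each operation becomes one constraint. Pad with idle rounds until $R$ is at least $|\psi|$, the degree bound and the number of constraints. A transcript is doomed if the check of a completed phase fails, or if the claim after its last completed phase is false.
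\end{proof}

A player with many purchases can try several messages in the same round. To withstand this, we let the coins act as a random hash function that produces the replies and ties each reply to the transcript before it. The idea comes from the Fiat--Shamir transformation and its analysis with a random oracle~\cite{FS,Micali,BCS}. Two further problems arise here. The player can override a coin by buying its node, so we use thresholds over many coins. She can also buy the verifier's output, so we use many copies of the verifier, in the spirit of the replicated gadgets in~\cite{Chen}.

\begin{lemma}\label{lem:network}
Given $\psi$ and an integer $L\ge R$, one can build in time $L^{O(1)}$ a network of size at least $L$ such that
\[
\val(R)\ge1-Re^{-L}\ \text{ if $\psi$ is true},\qquad \val(L)\le 1/L\ \text{ if $\psi$ is false}.
\]
\end{lemma}

\begin{proof}
Choose a prime $q$ with $15L^5\le q\le30L^5$. We first define a layered multigraph on the \emph{points} $(i,h)$, where $0\le i\le R$ and $h\in\F_q$. Its \emph{source} is $(0,0)$. A \emph{query} is a triple $v=(i,h,a)$ with $1\le i\le R$ and $h,a\in\F_q$, and it \emph{starts} at $(i-1,h)$. For each $b\in\F_q$, the query owns an edge from its starting point to $(i,b)$, labeled $(a,b)$. A path from the source thus spells a transcript.

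The network has a node for each query, and $q^2$ nodes called \emph{tokens} for each edge. These are the \emph{base} nodes. For each token $t$ of an edge owned by $v$, add the coin $(v,t)$ and the rule $(t,t\to v)$. The number $B$ of coins of a given edge that are on is binomial with parameters $q^2$ and $1/2$, so each of its values has probability at most $1/q$. Let $\theta$ be the largest integer with $\Pr[B\ge\theta]\ge L/q$. Then $\theta\ge1$, and
\begin{equation}\label{eq:tail}
\Pr[B\ge\theta-L]\le \frac Lq+\frac{L+1}q\le\frac{3L}q .
\end{equation}

Given a set $X$ of nodes, call an edge \emph{lit} if at least $\theta$ of its tokens lie in $X$. Put $\Phi(X)=1$ if some point $z$ of the last layer satisfies both of the following conditions.
\begin{itemize}
\item There is a lit path from the source to $z$.
\item For every constraint, one can choose an edge in each round that it involves, so that the labels satisfy the constraint and each chosen edge begins a lit path to $z$.
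\end{itemize}
Thresholds and reachability have monotone circuits of polynomial size, and a constraint involves at most three rounds. So in time $q^{O(1)}$ we can build a circuit for $\Phi$ with binary AND and OR gates and with the tokens as inputs.

Give every base node a private copy of the gates of this circuit. The base node and its copy form a \emph{block}. All copies read the same tokens. An AND gate $t$ with inputs $u,u'$ gets the rule $(u,u'\to t)$, and an OR gate gets the rules $(u,u\to t)$ and $(u',u'\to t)$. Finally, if $o$ is the output gate of a block, add the rule $(o,o\to t)$ for every node $t$ of that block. Observe that if $\Phi$ holds for the active set, then every node is active.

\emph{Suppose that $\psi$ is true.} The player builds a path from the source. At the point $(i-1,h)$ she buys the query $(i,h,a)$, where $a$ is the honest prover's next message. The coins of this query are independent of those of earlier rounds. So with probability at least $1-(1-L/q)^q\ge1-e^{-L}$, one of its edges has at least $\theta$ coins on, and she follows the first such edge. After $R$ successful steps she has a lit path that satisfies all constraints, and $\Phi$ holds.

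\emph{Suppose that $\psi$ is false,} and fix a strategy with at most $L$ purchases. A block is \emph{touched} if one of its nodes has been bought. A query is \emph{exposed} if its block, or the block of one of its tokens, is touched. Each purchase exposes at most one query. Let $X^+$ consist of
\begin{itemize}
\item all nodes of touched blocks;
\item the exposed queries, and those of their tokens whose coins are on;
\item all gates that evaluate to $1$ on the tokens included in the previous two items.
\end{itemize}
If $\Phi(X^+)=0$, then $X^+$ is closed, and so it contains the active set. In that case the player has seen only coins of exposed queries. She has also not finished, because there are more than $L$ blocks and the output of an untouched block is inactive.

Call an edge \emph{promising} if its query is exposed and at least $\theta-L$ of its coins are on. Every edge lit by $X^+$ is promising. When a query $v$ becomes exposed, call one of its edges \emph{forbidden} if any of the following holds.
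\begin{enumerate}
\item It ends where an earlier promising edge ends.
\item It ends where an earlier exposed query starts.
\item There is a unique path of earlier promising edges from the source to the start of $v$, its transcript is doomed, and the edge extends it to a transcript that is not doomed.
\end{enumerate}
An \emph{accident} occurs if a forbidden edge turns out to be promising.

We claim that $\Phi(X^+)=0$ as long as there has been no accident. By item~1, at most one promising edge enters each point. By item~2, the queries along a promising path were exposed in the order of the path. By item~3 and induction, every promising path from the source therefore spells a doomed transcript. Now suppose that a point $z$ witnesses $\Phi(X^+)=1$. Since entering edges are unique, every lit path to $z$ is a final part of the lit path from the source to $z$. The transcript of this path then satisfies all constraints, although it is doomed. This proves the claim.

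It remains to bound the probability of a first accident. Until one occurs, the player has seen no coin of an unexposed query. So by~\eqref{eq:tail}, each edge of a newly exposed query is promising with conditional probability at most $3L/q$. The expected number of promising edges created in this period is at most $L\cdot3L$. Hence, at any given purchase, the expected number of forbidden edges is at most $3L^2+L+R\le5L^2$. These edges are determined before the coins of the new query are examined. The probability of an accident is thus at most
\[
L\cdot5L^2\cdot\frac{3L}q\le\frac1L. \qedhere
\]
\end{proof}

We next turn a network into a dictionary. A purchase will be a guess that may miss, a rule will supply a guaranteed hit, and a coin will be on when a particular word is among the secrets.

\begin{lemma}\label{lem:dictionary}
Given a network of sufficiently large size $\nu$, let $Y=\lceil(\log_2\nu)^2\rceil$. In polynomial time one can build a dictionary over three letters, and also a dictionary of five-letter words, each of even size $n$, such that the random game with $m=n/2$ has the following properties for all integers $j,s\ge1$.
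\begin{enumerate}
\item[(a)] Some strategy makes at most $j+Y$ misses with probability at least $\val(j)-2\nu^{-2}$, and at most $j+Y+2+\nu(1-\val(j))$ misses in expectation.
\item[(b)] Every strategy wins with $s$ spare guesses with probability at most $\val(18s)+e^{-s/3}+2\nu^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=2\nu^9$. The indices $i,i'$ below range over the integers modulo $Z$. In both dictionaries, each coin $e$ has a family $G_e$ of $Z$ words, one of which is \emph{special}. We regard $e$ as on if its special word is a secret. For the analysis, we assign to each word $p$ a set $N(p)$ of at most three nodes. We also assign to each $X\subseteq V$ a partition $\Pi_X$ of the dictionary, which becomes finer as $X$ grows.

\medskip
\emph{The dictionary over three letters.} We apply Lemma~\ref{lem:spell} with $T=V$. For each rule $\rho=(u,u'\to t)$, the set $W_t$ contains a family of $Z^2$ words $(\rho,i,i')$. For each coin $e=(v,t)$, it contains the family $G_e$ of words $(e,i)$, with $(e,0)$ special. For $x\ne t$, the function $f_{x,t}$ reveals the family of its argument. On $(\rho,i,i')$ it also reveals $i$ if $x=u$, and $i'$ if $x=u'$. On $(e,i)$ it also reveals whether $i=0$ if $x=v$. It reveals nothing else.

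Put $N(p)=\{t\}$ for $p\in W_t$. Two words share a class of $\Pi_X$ if they lie in the same family, inside $W_t$ say, and agree under $f_{x,t}$ for every $x\in X$.

\medskip
\emph{The dictionary of five-letter words.} Here each letter is used in only one position. There are thus no yellow marks, and a guess simply reveals which boards contain each of its letters. A node $u$ owns letters $u^1_i,u^2_i,u^3_i$, used in the first three positions. Each family below has its own \emph{tag} $\tau$, and the last letter $y$ ranges over $1,\dots,Y$.
\begin{itemize}
\item For each node $u$ and each $d\in\{0,1\}$, there is a family of words $(u^1_i,u^2_i,u^3_{i+d},\tau,y)$.
\item For each rule $(u,u'\to t)$, there is a family of words $(u^1_i,(u')^2_{i'},t^3_0,\tau,y)$.
\item For each coin $e=(v,t)$, the family $G_e$ has the special word $(v^1_0,v^2_0,t^3_0,\tau,1)$ and the words $(v^1_i,v^2_i,v^3_i,\tau,1)$ with $i\ne0$.
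\end{itemize}
List the tags as $\tau_1,\tau_2,\dots$. Using new letters $\kappa_h$, $\diamond$ and $\star$, add for each tag $\tau_h$ and each $y$ the \emph{starter words}
\[
(\kappa_h,\diamond,\star,\tau_h,y)\quad\text{and}\quad(\kappa_{h+1},\diamond,\star,\tau_h,y).
\]
A \emph{bundle} is a set of $Y$ words that differ only in the last letter. Let $N(p)$ be the set of nodes that own a letter of $p$. Two words share a class of $\Pi_X$ if they become equal when all letters owned by nodes outside $X$ are replaced by a common blank.

\medskip
\emph{Common properties.} In both dictionaries, $n$ is even and $\nu^2\le n\le\nu^{O(1)}$. If $X$ is closed under the rules, then the following hold.
\begin{enumerate}
\item[(A)] If $N(p)\subseteq X$, the marking of $p$ is constant on each class of $\Pi_X$.
\item[(B)] Let $e=(v,t)$ be a coin. If $v\notin X$, then $G_e$ is a class of $\Pi_X$. If $v\in X$, the special word is alone in its class.
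\item[(C)] If $N(p)\not\subseteq X$, then either the class of $p$ has at least $Z-1$ words, or $p$ is the special word of a coin $(v,t)$ with $v\in X$ and $t\notin X$.
\end{enumerate}
Property (A) is immediate. For (B), note that $v\notin X$ implies $t\notin X$, because of the rule $(t,t\to v)$. For (C), a word $p$ in the family of a rule $(u,u'\to t)$ can have $N(p)\not\subseteq X$ only if $u\notin X$ or $u'\notin X$, and then $i$ or $i'$ varies freely within its class. In the family of a node $u\notin X$, the index $i$ varies freely. The non-special words $p$ of a coin with $N(p)\not\subseteq X$ all share a class, and starter words have $N(p)=\emptyset$.

The class of a word depends only on which of at most three nodes lie in $X$, so at most $8n$ different classes occur. Call a draw of the secrets \emph{regular} if two conditions hold. First, in every class with at least $Z-1$ words, the fraction of secrets is within $\nu^{-3}$ of $1/2$. Second, in the five-letter dictionary, every bundle contains a secret. By Hoeffding's inequality for sampling without replacement~\cite{Hoe}, a draw is irregular with probability at most
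\[
16n\,e^{-2\nu^3}+n2^{-Y}\le 1/n\le\nu^{-2}.
\]

The \emph{outline} of a draw lists the secret of each board, except that for a secret in a family $G_e$ it records only $e$. Given the outline, the families $G_e$ are filled independently, and $e$ is on with probability equal to the fraction of secrets in $G_e$. Call the outline \emph{balanced} if all these fractions are within $\nu^{-3}$ of $1/2$. A regular draw has a balanced outline. Given a balanced outline, the states of the coins are within total variation distance $\nu^{-2}$ of independent fair bits.

\medskip
\emph{Proof of (a).} We describe how the guesser imitates the network player on a regular draw, by \emph{unlocking} the active nodes.

Over three letters, a node $t$ is unlocked once a word of $W_t$ has been guessed. This costs at most one miss. If $u$ and $u'$ are unlocked, all secrets in the family of a rule $(u,u'\to t)$ are identified. There is at least one, so $t$ can be unlocked by a hit. If $v$ is unlocked, the guesser sees whether the special word of a coin $(v,t)$ is a secret, and if so she unlocks $t$ by a hit.

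With five-letter words, call a letter \emph{seen} once it has occurred in a guess. A node is unlocked once all its letters are seen. The guesser first plays the $Y$ words $(\kappa_1,\diamond,\star,\tau_1,y)$. She then knows the last letter of every secret, and which boards hold starter words. Once $\kappa_h$ and $\tau_h$ are seen, she can identify a starter secret that contains $\tau_h$ but not $\kappa_h$, and hitting it makes $\kappa_{h+1}$ seen. She can then identify one that contains $\kappa_{h+1}$ but not $\tau_h$, and hitting it makes $\tau_{h+1}$ seen. These secrets exist because every bundle contains one. In this way she learns the family of every secret with no further miss.

Now suppose that some letter of a node $u$ is seen. In each of the two families of $u$, the words containing this letter form a bundle. She can identify a secret in it, and so make its other letters seen without a miss. The triples $(u^1_i,u^2_i,u^3_i)$ and $(u^1_i,u^2_i,u^3_{i+1})$ connect all letters of $u$, so repeating this step unlocks $u$. A purchase therefore costs at most one miss. Rules and coins cost none, by the same argument as over three letters, since the resulting hit makes $t^3_0$ seen.

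In both dictionaries, all secrets are identified once all nodes are unlocked. The guesser follows an optimal strategy for $j$ purchases, and then buys any remaining nodes. If she gets stuck, which happens only on an irregular draw, she guesses all remaining words. The probability that the draw is regular but $j$ purchases do not suffice is at most $1-\val(j)+\nu^{-2}$, and this event costs at most $\nu$ extra misses. An irregular draw has probability at most $1/n$ and costs at most $n$ misses. This proves (a).

\medskip
\emph{Proof of (b).} Fix a strategy, which we may take to be deterministic. At each moment, let $X$ be the smallest closed set containing $N(p)$ for all guesses $p$ made so far. By (A) and (B), any other draw in which each board has the same class in $\Pi_X$ produces the same play and the same $X$. So, conditioned on the play and on these classes, the secrets are uniform subject to lying in their classes. In particular, a word is a secret with conditional probability equal to the fraction of secrets in its class.

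Call a guess $p$ a \emph{gamble} if $N(p)\not\subseteq X$. If it falls under the second case of (C), the coin is off because $X$ is closed, and the guess is a miss. Otherwise its class has at least $Z-1$ words. Then it misses with conditional probability at least $1/3$, unless that class already shows the draw to be irregular. Hence the probability that the draw is regular and the guesser makes $6s$ gambles with at most $s$ misses is at most
\[
\Pr[\mathrm{Bin}(6s,1/3)\le s]\le e^{-s/3}.
\]

On a regular draw, every node $t$ belongs to $N(w)$ for some secret $w$, since $t$ is the head of a rule. A win therefore requires $X=V$. It remains to bound the probability of reaching $X=V$ with fewer than $6s$ gambles.

Fix a balanced outline. A network player can simulate the guesser as follows. On a gamble $p$, she buys the nodes of $N(p)\setminus X$, so that $X$ is always her active set. When she sees the state of a coin $e$, she samples the secrets in $G_e$ conditioned on that state. By (A) and (B), this is enough to compute all markings. She makes at most $18s$ purchases during the first $6s$ gambles. With fair coins she would succeed with probability at most $\val(18s)$, so with the actual coins she succeeds with probability at most $\val(18s)+\nu^{-2}$. Adding the probability of an irregular draw and the bound $e^{-s/3}$ gives (b).
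\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\psi$ be a quantified Boolean formula, padded so that $R$ is large. Apply Lemma~\ref{lem:network} with $L=R^4$, and then Lemma~\ref{lem:dictionary} with either kind of dictionary. We have $\nu\ge R^4$ and $n\le R^{c}$ for an absolute constant $c$. Put $\varepsilon=1/c$, so that $n^{\varepsilon}\le R$, and put $s=R+Y+3$. Since $Y=O(\log^2R)$, we have $s\le2R$.

If $\psi$ is true, use part (a) with $j=R$. The strategy wins with $s$ spare guesses with probability at least
\[
1-Re^{-L}-2\nu^{-2}\ge1-1/R\ge1-n^{-\varepsilon},
\]
and its expected number of misses is at most $R+Y+2+\nu Re^{-L}\le s$.

If $\psi$ is false, use part (b) with $s'=\lfloor L/18\rfloor$ spare guesses. We have $s'\ge2R^2\ge n^{\varepsilon}s$, and the winning probability is at most
\[
1/L+e^{-s'/3}+2\nu^{-2}\le1/R\le n^{-\varepsilon}. \qedhere
\]
\end{proof}

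In the No case, every strategy makes at least $(n^{\varepsilon}-1)s$ misses in expectation. Taking $\delta=\varepsilon/2$ gives the following.

\begin{corollary}
There is a constant $\delta>0$ such that it is $\pspace$-hard to approximate the optimal expected number of misses in the random game within a factor $n^{\delta}$. It is also $\pspace$-hard to approximate the optimal winning probability within any fixed additive error below $1/2$. Both statements hold when $|\Sigma|=3$, and also when $k=5$.
\end{corollary}

\section{Open Problems}

We close with four questions.

\begin{enumerate}
\item What is the shortest word length for which \mw\ is $\pspace$-complete? The case $k=1$ is trivial, and our results leave $k=2,3,4$ open.
\item Our inapproximability concerns the number of misses. The total number of guesses also counts the $m$ hits, and these dominate in our instances. Is the total $\pspace$-hard to approximate within some constant factor?
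\item Theorem~\ref{thm:random} relies on chance to supply the secrets that keep a chain of hits going, and an adversary could withhold them. How well can the number of misses be approximated against worst-case secrets?
\item The exponent $\varepsilon$ in our proof is small, and we have not tried to optimize it. Can it be taken arbitrarily close to $1$?
\end{enumerate}

\end{document}
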